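# Optimal stochastic approximation for monotone CVaR-based variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities (VIs) in $\mathbb R^n$ whose map is the componentwise conditional value-at-risk (CVaR), at level $\alpha$, of random costs. The guarantees of Verbree and Cherukuri require a diverging number of samples per iteration for exact convergence, and order $\epsilon^{-4}$ samples in every iteration for accuracy $\epsilon$. We give a scheme that uses at most $4K$ samples in $K$ iterations. For a monotone VI with Lipschitz or Hölder costs, its expected gap after $T$ samples in total is $O(\sqrt{n/(\alpha T)})$. No density is assumed, and the logarithmic factor of multilevel Monte Carlo does not appear. A lower bound shows that the rate is optimal in $n$, $\alpha$ and $T$. A restarted version is optimal under strong monotonicity. A regularized version converges almost surely to an exact solution under plain monotonicity.

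## I. Introduction

Equilibria of games and of traffic networks are commonly computed by solving a variational inequality (VI). If costs are random and agents rank their options by conditional value-at-risk (CVaR), then each component of the map of the VI is a CVaR that has to be learned from samples. The empirical CVaR is biased, and iterating does not average the bias out. This paper determines how many samples are needed to solve such a VI by stochastic approximation (SA).

#### Literature review

Our starting point is the work of Verbree and Cherukuri [1]. For a strictly monotone map, they prove that projected SA with the empirical CVaR converges if the batch sizes $N_k$ tend to infinity. With bounded batches, their penalty-driven and multiplier-driven schemes reach a neighborhood of the solution. For costs in an interval of length $R$ and strong monotonicity constant $c_F$, radius $\epsilon$ is guaranteed [1, Corollary IV.10] when every $N_k$ is of order
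$$\frac{nR^2h_+^2}{\alpha c_F^2\epsilon^4},$$
where $h_+$ is at least half the diameter of the feasible set. The sequel [2] extends the neighborhood result to the projected scheme. These results are asymptotic. For bounded Lipschitz costs, the sample average approximation bound of [3, Theorem 3] amounts to $n^2R^2/(\alpha c_F^2\epsilon^2)$ scenarios, up to logarithms.

When the map is an expectation, $O(\epsilon^{-2})$ samples give a gap of $\epsilon$ [4]. CVaR *minimization* reduces to that case by adding a threshold variable [5], but for a VI this step can destroy monotonicity. The work [6] treats strongly monotone games driven by gradients of the CVaR, under a lower bound on the density. The work [7] tracks the bias of risk estimates on a second time scale in preference games.

The strongest general tool for our problem is multilevel Monte Carlo [8], [9]. It gives finite variance at finite cost under smoothness or density conditions [10]. Without such conditions its analyses lose logarithmic factors [11], [12]. Applied to monotone CVaR-based VIs, it gives $O(\epsilon^{-2}\log^2(1/\epsilon))$ samples. We know of no written account of this application, but we regard it as the bound to beat.

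We borrow the randomized telescoping sum from these multilevel methods. We also use attraction toward a randomly refreshed earlier iterate, a device from finite-sum variance reduction [13]–[15]. Several attraction points appear in recursive regularization [16]. Restarting [17] and iterative Tikhonov regularization [18] are standard.

#### Statement of Contributions

Our main contribution is the *anchored algorithm*. It stores empirical quantiles at a few earlier iterates, called anchors, and uses them to confine each multilevel correction to a short interval. A weak pull keeps the iterates near the anchors, which makes the variances of the levels summable. For Hölder costs, the algorithm solves monotone CVaR-based VIs with $O(n/(\alpha\epsilon^2))$ samples in total (Proposition IV.1).

Second, under strong monotonicity, we replace the $\epsilon^{-4}$ samples *per iteration* of [1] by $\epsilon^{-2}$ samples *in total* (Proposition IV.5). Third, we obtain almost sure convergence to an exact solution with a bounded average batch size and without strict monotonicity (Proposition IV.6 and Corollary IV.7). Finally, we prove matching lower bounds for both rates (Proposition IV.8). The costs may have atoms and unbounded support.

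#### Organization

Section II collects background, and Section III states the problem and assumptions. Section IV contains the algorithms, their analysis and the lower bounds. Section V lists what remains open.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max(z,0)$. The Euclidean norm is $\|\cdot\|$, projection onto a closed convex set $A$ is $\Pi_A$, and $\mathbf 1$ is the vector of ones. The length of an interval $A$ is $|A|$. The notation $a\lesssim b$ means $a\le c_0b$ for a universal constant $c_0$.

### A. Variational inequalities, monotonicity, and the gap function

Let $\mathcal H\subset\mathbb R^n$ be nonempty, compact and convex, and let $F:\mathcal H\to\mathbb R^n$ be continuous. The solution set $\mathrm{SOL}(F,\mathcal H)$ of $\mathrm{VI}(F,\mathcal H)$ consists of the points $h^*\in\mathcal H$ with $(h-h^*)^\top F(h^*)\ge0$ for all $h\in\mathcal H$. Suppose that
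$$(h-h')^\top(F(h)-F(h'))\ge c_F\|h-h'\|^2\quad\text{for all }h,h'\in\mathcal H.$$
Then $F$ is called *monotone* if $c_F\ge0$ and *strongly monotone* if $c_F>0$. For monotone $F$, the solution set is nonempty, closed and convex. It is the zero set of the nonnegative convex function
$$\mathrm{Gap}(h):=\max_{x\in\mathcal H}(h-x)^\top F(x),\qquad h\in\mathcal H;$$
see [19].

### B. Conditional Value-at-Risk

Fix $\alpha\in(0,1)$. For a random variable $Z$ with $\mathbb E[Z]_+<\infty$ and for $\beta\in(0,1)$, put
$$\mathrm{VaR}_\beta[Z]:=\inf\{t\mid\mathbb P(Z>t)\le\beta\},\qquad \mathrm{CVaR}_\alpha[Z]:=\inf_t\mathbb E\,\phi(t,Z),$$
where $\phi(t,z):=t+\alpha^{-1}[z-t]_+$. The identity
$$\phi(t',z)-\phi(t,z)=\frac1\alpha\int_t^{t'}\big(\alpha-1_{\{z>s\}}\big)\,ds\tag{1}$$
shows that the second infimum is attained at $\mathrm{VaR}_\alpha[Z]$.

After enlarging the probability space, i.i.d. copies of $Z$ can be written as $Z_l=\mathrm{VaR}_{V_l}[Z]$, with $V_l$ i.i.d. uniform on $(0,1)$. This holds for every distribution [20]. The *empirical quantile* of $N$ samples is the $\lceil\alpha N\rceil$-th largest sample. It equals $\mathrm{VaR}_U[Z]$, where $U$ is the $\lceil\alpha N\rceil$-th smallest of the $V_l$. We call $U$ its *rank*. Ranks are used only in the analysis.

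**Lemma II.1** *(Accuracy of the rank):* If $\alpha N\ge1$, then $\|U-\alpha\|_{L^4}\le6\sqrt{\alpha/N}$.

*Proof.* Let $r=\lceil\alpha N\rceil\le2\alpha N$. The beta variable $U$ can be realized as $\Gamma/(\Gamma+\Gamma')$, with independent gamma variables of shapes $r$ and $N+1-r$. It is then independent of $\Gamma+\Gamma'$, so
$$(N+1)\|U-\alpha\|_{L^4}\le\|(1-\alpha)\Gamma-\alpha\Gamma'\|_{L^4}.$$
The variable on the right has mean $r-\alpha(N+1)\in[-1,1]$. A gamma variable of shape $a\ge1$ has fourth central moment $3a^2+6a\le9a^2$. Hence the right side is at most $1+\sqrt{3r}+\alpha\sqrt{3N}\le6\sqrt{\alpha N}$. ∎

## III. Problem statement and motivating example

Let $C_i(h,u)$, $i\in[n]$, be measurable costs, where $u$ is random with unknown law, and let
$$F_i(h):=\mathrm{CVaR}_\alpha[C_i(h,u)].$$
A *sample at $h$* is the vector $C(h,u)$ for a fresh independent copy of $u$. We wish to solve $\mathrm{VI}(F,\mathcal H)$ with few samples. The following assumptions hold throughout, with $D$, $z_1$, $z_2$ and $\omega$ known.

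**(A1)** The set $\mathcal H$ is nonempty, compact and convex, with diameter at most $D>0$. The map $F$ is continuous and monotone on $\mathcal H$.

**(A2)** There are $z_1<z_2$ such that, with $R:=z_2-z_1$, for all $i$ and $h\in\mathcal H$,
$$\mathrm{VaR}_\alpha[C_i(h,u)]\in[z_1,z_2],\qquad\mathbb E\big([C_i(h,u)-z_2]_+^2\big)\le\alpha R^2.$$

Define the clipped quantiles $Q_{i,h}(\beta):=\Pi_{[z_1,z_2]}(\mathrm{VaR}_\beta[C_i(h,u)])$, and set $Q_{i,h}(0):=z_2$.

**(A3)** The function $\omega:[0,1]\to[0,1]$ is nondecreasing and concave, $\omega(1)=1$, and for all $i$, $\beta$ and $h,h'\in\mathcal H$,
$$|Q_{i,h}(\beta)-Q_{i,h'}(\beta)|\le R\,\omega(\|h-h'\|/D).$$

Assumption (A2) holds if the costs lie in $[z_1,z_2]$, as in the sample size bounds of [1]. By Markov's inequality it also holds if $\mathbb E\,C_i(h,u)^2\le B^2$, with $z_1=-B/\sqrt{1-\alpha}$ and $z_2=B/\sqrt\alpha$.

Assumption (A3) is no restriction, because $\omega\equiv1$ always satisfies it. A smaller modulus improves our bounds through the quantity
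$$\Lambda(T):=\sum_{j=0}^{\lfloor\log_2(\alpha T)\rfloor}\omega(2^{-j/5})\le1+\log_2(\alpha T).\tag{2}$$
This is bounded in $T$ whenever $\int_0^1\omega(r)r^{-1}dr<\infty$.

In particular, suppose that $|C_i(h,u)-C_i(h',u)|\le L\|h-h'\|^\nu$ for some $\nu\in(0,1]$. The quantiles obey the same bound, so we may take $\omega(r)=\min\{1,\kappa r^\nu\}$ with $\kappa=\max\{1,LD^\nu/R\}$. Bounding the first $\lceil5\nu^{-1}\log_2\kappa\rceil$ terms of (2) by one and summing the remaining geometric series gives
$$\Lambda(T)\le(9+5\log_2\kappa)/\nu\quad\text{for all }T.\tag{3}$$

#### CVaR-based routing games [1], [3]

Let $i$ index the paths of a network, let $h_i$ be the flow on path $i$, and let $\mathcal H$ be the polytope of flows that meet the demands. If $C_i$ is the travel time, then the solutions of the VI are the flows in which every used path has the least CVaR among its alternatives. Suppose that edge delays are Lipschitz in the flow and depend on which of finitely many incidents occur. Then (A2) and (3) hold with $\nu=1$, although the travel times have no density.

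## IV. Stochastic approximation algorithms for solving $\mathrm{VI}(F,\mathcal H)$

We first present and analyze the anchored algorithm. The other schemes call it as a subroutine.

### A. Anchored algorithm

A *run* is specified by an integer depth $J\ge0$, a step size $\gamma>0$ and a point $h^0\in\mathcal H$. Put $\theta:=2^{-1/5}$, $m:=\lceil1/\alpha\rceil$ and $K=K_J:=2^Jm$. For $j=0,\dots,J$, let
$$N_j:=2^{-j}K,\qquad\omega_j:=\omega(\theta^j),\qquad w_j:=(1-\theta)\theta^j,\qquad p_j:=\frac{\omega_j}{2\Lambda_JN_j},$$
where $\Lambda_J:=\sum_{j=0}^J\omega_j\ge1$. Also put
$$\sigma=\sigma_J:=\Lambda_JR\sqrt{n/\alpha}.$$
Concavity gives $\omega_j\ge\theta^j$. Since $1/8\le1-\theta\le1/4$, we have
$$\sum_jw_j\le1,\qquad\sum_jp_j\le\frac12,\qquad\sum_jw_jp_j\le\frac18,\qquad Kw_jp_j\ge\frac{\theta^{-3j}}{16\Lambda_J}.\tag{4}$$

For each level $j$, the algorithm stores an *anchor* $a_j^k\in\mathcal H$ and a vector $y_j^k$ of empirical quantiles computed at that anchor. Empirical quantiles are taken componentwise and clipped to $[z_1,z_2]$.

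To initialize, draw $K$ samples at $h^0$. Set $a_j^1=h^0$, and compute $y_j^1$ from the first $N_j$ samples. Set $h^1=\Pi_{\mathcal H}(h^0-\gamma z_1\mathbf 1)$.

Iteration $k\in[K]$ consists of the following steps. Scalar operations are performed for each component $i$, whose index we suppress.

1. With $\rho_j:=R\,\omega(\|h^k-a_j^k\|/D)$, form the nested intervals
$$A_0:=[z_1,z_2],\qquad A_{j+1}:=\Pi_{A_j}\big([y_j^k-\rho_j,\;y_j^k+\rho_j]\big),\quad j=0,\dots,J.$$
Put $\hat y_{J+1}:=z_2$ and $t_{J+1}:=\Pi_{A_{J+1}}(z_2)$. Draw one sample $Z$ at $h^k$.

2. Independently draw a level $\ell_k$, common to all components. It equals $j$ with probability $p_j$, and equals $\infty$ with the remaining probability.

3. If $\ell_k=j\le J$, draw two independent batches of $N_j$ samples at $h^k$. Let $\hat y_j$ be the empirical quantile of the first batch and, if $j<J$, let $\hat y_{j+1}$ be that of its first half. With the second batch $(Z'_l)$, compute
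$$t_j:=\Pi_{A_j}(\hat y_j),\qquad t_{j+1}:=\Pi_{A_{j+1}}(\hat y_{j+1}),$$
$$\Delta_j:=\frac1{N_j}\sum_{l=1}^{N_j}\big(\phi(t_j,Z_l')-\phi(t_{j+1},Z'_l)\big).$$
Set $(a_j^{k+1},y_j^{k+1}):=(h^k,\hat y_j)$. Stored pairs at levels other than $\ell_k$ are unchanged.

4. Update the iterate by
$$g^k:=\phi(t_{J+1},Z)+\sum_{j=0}^J\frac{1_{\{\ell_k=j\}}}{p_j}\Delta_j,\qquad d^k:=\sum_{j=0}^Jw_jp_j(h^k-a_j^k),$$
$$h^{k+1}:=\Pi_{\mathcal H}\big(h^k-d^k-\gamma g^k\big).$$

The output is $\bar h:=K^{-1}\sum_{k=1}^Kh^k$.

Over a run, step 3 uses $K\sum_j2p_jN_j=K$ samples in expectation. By Markov's inequality it uses at most $2K$ with probability at least $1/2$, and this event depends only on the levels. A *capped run* draws all levels in advance, conditioned on this event. It always uses at most $4K$ samples. Capping at most doubles the expectation of any nonnegative function of the run.

The following is our main result.

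**Proposition IV.1** *(Convergence rate of the anchored algorithm):* Assume (A1)–(A3), and let $T\ge4m$. Take the largest $J$ with $4K_J\le T$, and let $\gamma=D/(\sigma\sqrt K)$. Then the capped run uses at most $T$ samples, and
$$\mathbb E\,\mathrm{Gap}(\bar h)\lesssim\Lambda(T)\,RD\sqrt{\frac n{\alpha T}}.$$
For Lipschitz or Hölder costs, $\Lambda(T)$ is at most the constant in (3).

The proof rests on two lemmas about uncapped runs. The first bounds the noise in terms of the distances to the anchors. The second bounds those distances in terms of the noise. Let $\mathcal F_k$ be the history before iteration $k$, and define
$$b^k:=\mathbb E[g^k\mid\mathcal F_k]-F(h^k),\qquad M:=\frac1K\sum_{k=1}^K\mathbb E\|g^k-z_1\mathbf 1\|^2,$$
$$e^k:=\sum_{j=0}^Jw_jp_j\|h^k-a_j^k\|^2,\qquad\mathcal E:=\sum_{k=1}^K\mathbb E\,e^k<\infty.$$

**Lemma IV.2** *(Bias and second moment of the estimator):* In an uncapped run,
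$$\|b^k\|\le6\sigma/\sqrt K,\qquad M\lesssim\sigma^2\big(1+\sqrt{\mathcal E}/D\big).$$

*Proof.* Fix $k$ and $i$. Write $Q=Q_{i,h^k}$, $S(s)=\mathbb P(Z>s\mid\mathcal F_k)$ and $G(t)=\mathbb E[\phi(t,Z)\mid\mathcal F_k]$. The definition of $Q$ gives, for $0\le\beta\le\beta'<1$,
$$Q(\beta')<s<Q(\beta)\quad\Longrightarrow\quad\beta\le S(s)\le\beta'.\tag{5}$$

For the analysis, let both batches have full size $K$ and be independent of $\ell_k$, with level $j$ reading their first $N_j$ entries. Then all $t_j$ and $\Delta_j$ are defined simultaneously. Let $\hat U_j$ and $U_j$ be the ranks of $\hat y_j$ and $y_j^k$, and put $\hat U_{J+1}:=0$. Thus
$$\hat y_j=Q(\hat U_j),\qquad y_j^k=Q_{i,a_j^k}(U_j).$$
For $j\le J$, Lemma II.1 applies to $\hat U_j$ conditionally on $\mathcal F_k$. It also applies, unconditionally, to $U_j$. Indeed, given the sequence of levels, the time of the last refresh of level $j$ is fixed, and the uniform variables drawn at that time are i.i.d. The rank $U_j$ may be correlated with $h^k$, and the argument below allows for this.

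*Bias.* Telescoping gives $\mathbb E[g_i^k\mid\mathcal F_k]=\mathbb E[G(t_0)\mid\mathcal F_k]$, where $t_0=Q(\hat U_0)$. By (A2), $F_i(h^k)=G(Q(\alpha))$. By (1) and (5),
$$|G(t_0)-G(Q(\alpha))|\le R\,|\hat U_0-\alpha|/\alpha.$$
Hence $|b_i^k|\le6R/\sqrt{\alpha K}$, which proves the first claim.

*Location of the thresholds.* For $j\le J$, let
$$\mathcal U_j:=\{\alpha,U_0,\dots,U_j,\hat U_j,\hat U_{j+1}\},$$
$$B_j:=[Q(\max\mathcal U_j),\,Q(\min\mathcal U_j)],\qquad\xi_j:=\max_{\beta\in\mathcal U_j}|\beta-\alpha|.$$
By (5), $|S-\alpha|\le\xi_j$ in the interior of $B_j$. Bounding the maximum by a sum and using Lemma II.1 gives
$$\|\xi_j\|_{L^4}\le6\sqrt{\frac\alpha{N_j}}\Big(\sum_{l=0}^j2^{-(j-l)/2}+1+\sqrt2\Big)\le36\sqrt{\frac\alpha{N_j}}\le36\alpha.\tag{6}$$
For $j=J$ we used $|\hat U_{J+1}-\alpha|=\alpha\le\sqrt{2\alpha/m}$.

If two closed intervals $A$ and $B$ meet, then $\Pi_A(B)\subseteq A\cap B$. The interval $A_0$ meets $B_j$. For $l\le j$, (A3) places the point $Q(U_l)\in B_j$ in $[y_l^k-\rho_l,y_l^k+\rho_l]$. So if $A_l$ meets $B_j$, then $\Pi_{A_l}(Q(U_l))\in A_{l+1}\cap B_j$. By induction, all of $A_0,\dots,A_{j+1}$ meet $B_j$. Since $\hat y_j,\hat y_{j+1}\in B_j$ and $A_{j+1}\subseteq A_j$, we conclude that
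$$t_j,\,t_{j+1}\in A_j\cap B_j.\tag{7}$$

*The single-sample term.* Both $t_{J+1}$ and $z_2$ lie in $B_J$, so $S\le\alpha+\xi_J$ strictly between them. Write
$$[Z-t_{J+1}]_+=\int_{t_{J+1}}^{z_2}1_{\{Z>s\}}\,ds+[Z-z_2]_+.$$
By Cauchy–Schwarz, (A2) and (6), its second moment is at most $2R^2(\alpha+\mathbb E\xi_J)+2\alpha R^2\lesssim\alpha R^2$. Therefore
$$\mathbb E\big(\phi(t_{J+1},Z)-z_1\big)^2\lesssim R^2/\alpha.\tag{8}$$

*The corrections.* Let $\hat S_j(s)$ be the fraction of $Z'_1,\dots,Z'_{N_j}$ that exceed $s$. By (1),
$$\Delta_j=\frac1\alpha\int_{t_{j+1}}^{t_j}\big(\alpha-\hat S_j(s)\big)\,ds.$$
Condition on the history and the first batch, including their ranks. For $s$ in the interior of $B_j$, the conditional mean of $(\alpha-\hat S_j(s))^2$ is at most $\xi_j^2+(\alpha+\xi_j)/N_j$. Then (7) and Cauchy–Schwarz give
$$\frac{\mathbb E\Delta_j^2}{p_j}\le\frac{2\Lambda_J}{\alpha\omega_j}\,\mathbb E\big[|A_j|^2X_j\big],\qquad X_j:=\frac{N_j\xi_j^2}\alpha+1+\frac{\xi_j}\alpha.$$
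By (6), $\|X_j\|_{L^2}\lesssim1$. In particular, $\mathbb E\Delta_0^2/p_0\lesssim\Lambda_JR^2/\alpha$.

For $j\ge1$, nonexpansiveness of the projection gives $|A_j|\le2\rho_{j-1}$. Moreover,
$$\omega(r)^2\le\omega_j^2+\omega_j\theta^{-j}r\quad\text{for }r\in[0,1].$$
For $r\le\theta^j$ this follows from monotonicity. For $r>\theta^j$, concavity gives $\omega(r)^2\le\omega(r)\le\omega_j\theta^{-j}r$. Applying Cauchy–Schwarz once more, we obtain
$$\frac{\mathbb E\Delta_j^2}{p_j}\lesssim\frac{\Lambda_JR^2}\alpha\Big(\omega_j+\frac{\theta^{-j}}D\big(\mathbb E\|h^k-a_{j-1}^k\|^2\big)^{1/2}\Big).\tag{9}$$
Jensen's inequality and (4) give
$$\frac{\theta^{-j}}K\sum_{k=1}^K\big(\mathbb E\|h^k-a_{j-1}^k\|^2\big)^{1/2}\le\theta^{-j}\sqrt{\frac{\mathcal E}{Kw_{j-1}p_{j-1}}}\le4\theta^{(j-3)/2}\sqrt{\Lambda_J\mathcal E}.\tag{10}$$
The right side is summable in $j$.

At most one level is active in each iteration, so
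$$\mathbb E(g_i^k-z_1)^2\le2\,\mathbb E\big(\phi(t_{J+1},Z)-z_1\big)^2+2\sum_{j=0}^J\frac{\mathbb E\Delta_j^2}{p_j}.$$
Sum over $i$, average over $k$, and use (8)–(10). This yields
$$M\lesssim\frac{nR^2}\alpha\Big(\Lambda_J^2+\Lambda_J^{3/2}\frac{\sqrt{\mathcal E}}D\Big)\le\sigma^2\Big(1+\frac{\sqrt{\mathcal E}}D\Big).\qquad∎$$

**Lemma IV.3** *(Lyapunov estimate):* Consider an uncapped run. For every fixed $x\in\mathcal H$ and every $(\mathcal F_k)$-stopping time $\tau$ with values in $[K]$,
$$\mathbb E\Big[\tfrac12\|h^\tau-x\|^2+\sum_{k=1}^\tau\Big(\tfrac12e^k+2\gamma(h^k-x)^\top\big(F(h^k)+b^k\big)\Big)\Big]\le2\|h^0-x\|^2+4\gamma^2KM.\tag{11}$$
If $\gamma\le D/(\sigma\sqrt K)$, then $\mathcal E\lesssim D^2$ and $M\lesssim\sigma^2$.

*Proof.* Put $v^0:=0$ and $v^k:=d^k+\gamma(g^k-z_1\mathbf 1)$ for $k\ge1$. Then $h^{k+1}=\Pi_{\mathcal H}(h^k-v^k-\gamma z_1\mathbf 1)$ for all $k\ge0$. The projection inequality gives
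$$2(h^{k+1}-x)^\top(v^k+\gamma z_1\mathbf 1)\le\|h^k-x\|^2-\|h^{k+1}-x\|^2-\|h^k-h^{k+1}\|^2.$$
Add $2(h^k-h^{k+1})^\top v^k\le\|h^k-h^{k+1}\|^2+\|v^k\|^2$ and sum over $k=0,\dots,\tau-1$. Then add $2(h^\tau-x)^\top v^\tau\le\frac12\|h^\tau-x\|^2+2\|v^\tau\|^2$. On every sample path and for all $x\in\mathcal H$, we get
$$\tfrac12\|h^\tau-x\|^2+2\sum_{k=1}^\tau(h^k-x)^\top(d^k+\gamma g^k)\le\|h^0-x\|^2+2\sum_{k=1}^\tau\|v^k\|^2.\tag{12}$$
By Cauchy–Schwarz and (4), $\|d^k\|^2\le e^k/8$. Hence
$$2\|v^k\|^2\le\tfrac12e^k+4\gamma^2\|g^k-z_1\mathbf 1\|^2.\tag{13}$$

Next, let $W^k:=\sum_jw_j\|a_j^k-x\|^2$. Anchor $j$ moves to $h^k$ with probability $p_j$. The identity $2(h-x)^\top(h-a)=\|h-a\|^2+\|h-x\|^2-\|a-x\|^2$ therefore yields
$$2(h^k-x)^\top d^k=e^k+\mathbb E[W^{k+1}-W^k\mid\mathcal F_k].$$
Since $\{\tau\ge k\}\in\mathcal F_k$, $W^{\tau+1}\ge0$ and $W^1\le\|h^0-x\|^2$, it follows that
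$$2\,\mathbb E\sum_{k=1}^\tau(h^k-x)^\top d^k\ge\mathbb E\sum_{k=1}^\tau e^k-\|h^0-x\|^2.\tag{14}$$
Taking expectations in (12) and inserting (13) and (14) proves (11).

Now let $\gamma\le D/(\sigma\sqrt K)$. Take $\tau=K$ and $x\in\mathrm{SOL}(F,\mathcal H)$, so that $(h^k-x)^\top F(h^k)\ge0$ by monotonicity. By (11) and Lemma IV.2,
$$\tfrac12\mathcal E\le14D^2+4D^2M/\sigma^2\lesssim D^2+D\sqrt{\mathcal E}.$$
As $\mathcal E$ is finite, $\mathcal E\lesssim D^2$. Lemma IV.2 then gives $M\lesssim\sigma^2$. ∎

*Proof of Proposition IV.1.* The gap is nonnegative, so it suffices to treat the uncapped run. Put $\zeta^k:=d^k+\gamma(g^k-F(h^k))$. Monotonicity and (12) with $\tau=K$ give
$$\begin{aligned}\gamma K\,\mathrm{Gap}(\bar h)&\le\max_{x\in\mathcal H}\gamma\sum_{k=1}^K(h^k-x)^\top F(h^k)\\&\le\frac{D^2}2+\sum_{k=1}^K\|v^k\|^2-\sum_{k=1}^K(h^k-h^0)^\top\zeta^k+D\Big\|\sum_{k=1}^K\zeta^k\Big\|.\end{aligned}$$
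We bound the expectations of the last three terms. By (13) and Lemma IV.3, $\mathbb E\sum_k\|v^k\|^2\lesssim D^2$. By (14) with $x=h^0$ and the bias bound,
$$-\mathbb E\sum_k(h^k-h^0)^\top\zeta^k\le6\gamma\sqrt K\sigma D=6D^2.$$

For the last term, orthogonality of martingale differences gives
$$\mathbb E\Big\|\gamma\sum_k\big(g^k-F(h^k)\big)\Big\|\le\gamma\sqrt{KM}+6D\lesssim D.$$
Let $\bar a^k:=\sum_jw_ja_j^k$. Given $\mathcal F_k$, the increment $\bar a^{k+1}-\bar a^k$ has mean $d^k$ and second moment $\sum_jp_jw_j^2\|h^k-a_j^k\|^2\le e^k$. Also $\|\bar a^{K+1}-\bar a^1\|\le D$. Orthogonality again gives
$$\mathbb E\Big\|\sum_kd^k\Big\|\le D+\sqrt{\mathcal E}\lesssim D.$$

Altogether, $\mathbb E\,\mathrm{Gap}(\bar h)\lesssim D^2/(\gamma K)=\sigma D/\sqrt K$. The result follows because $K>T/8$ and $\Lambda_J\le\Lambda(T)$. ∎

### B. Restarted algorithm

Suppose that $F$ is strongly monotone with constant $c_F$, and let $h^*$ be the solution. The *restarted algorithm* performs capped runs of depths $J=0,1,2,\dots$. Each run starts from the previous output and uses
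$$\gamma=\min\Big\{\frac D{\sigma_J\sqrt{K_J}},\ \frac{16}{c_FK_J}\Big\}.\tag{15}$$

**Lemma IV.4** *(One run under strong monotonicity):* Let $\varepsilon_J:=\sigma_J^2/(c_F^2K_J)$. There is a universal constant $c_0$ such that a capped run from $h^0$ with step size (15) satisfies, for all $\epsilon>0$,
$$\mathbb E\|\bar h-h^*\|^2\le\tfrac14\|h^0-h^*\|^2+c_0\varepsilon_J,\tag{16}$$
$$\epsilon^2\,\mathbb P\Big(\max_{k\in[K]}\|h^k-h^*\|>\epsilon\Big)\le8\|h^0-h^*\|^2+c_0\varepsilon_J.\tag{17}$$

*Proof.* If the first term attains the minimum in (15), then $D^2\le256\varepsilon_J$ and both claims are immediate. Otherwise $\gamma=16/(c_FK)$. Strong monotonicity and Young's inequality give
$$2(h^k-h^*)^\top\big(F(h^k)+b^k\big)\ge c_F\|h^k-h^*\|^2-\|b^k\|^2/c_F.$$
For the uncapped run, Lemmas IV.2 and IV.3 thus yield
$$\mathbb E\Big[\tfrac12\|h^\tau-h^*\|^2+\frac{16}K\sum_{k=1}^\tau\|h^k-h^*\|^2\Big]\le2\|h^0-h^*\|^2+c_1\varepsilon_J$$
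with $c_1$ universal. For (16), take $\tau=K$ and use convexity. For (17), let $\tau$ be the first $k\in[K]$ with $\|h^k-h^*\|>\epsilon$, or $K$ if there is none. Capping at most doubles each bound. ∎

**Proposition IV.5** *(Convergence rate of the restarted algorithm):* Assume (A1)–(A3) and strong monotonicity. Let $T\ge8m$, and take the largest $J$ with $8K_J\le T$. Then the output $\bar h_J$ of run $J$ is obtained with at most $T$ samples in total, and
$$\mathbb E\|\bar h_J-h^*\|^2\lesssim\Lambda(T)^2\frac{nR^2}{\alpha c_F^2T}.$$

*Proof.* The runs use at most $4\sum_{j\le J}K_j\le8K_J$ samples. Let $h^\circ$ be the initial point. Since $\varepsilon_j\le2^{J-j}\varepsilon_J$ for $j\le J$, iterating (16) gives
$$\mathbb E\|\bar h_J-h^*\|^2\le4^{-J-1}\|h^\circ-h^*\|^2+2c_0\varepsilon_J.$$
By (A2), $\mathbb P(C_i>z_2)\le\alpha$, so Cauchy–Schwarz gives $\mathbb E[C_i-z_2]_+\le\alpha R$. Hence $F_i\in[z_1,z_2+R]$, and strong monotonicity gives $\|h^\circ-h^*\|\le2R\sqrt n/c_F$. As $\alpha K_J\le2^{J+1}$, the first term above is at most $2\varepsilon_J$. Finally, $K_J>T/16$ and $\Lambda_J\le\Lambda(T)$. ∎

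### C. Regularized algorithm

We return to plain monotonicity. Fix $h^\circ\in\mathcal H$ and let $\eta_J:=2^{-J/4}R/D$. The costs
$$C(h,u)+\eta_J(h-h^\circ)$$
have CVaR map $F(h)+\eta_J(h-h^\circ)$, which is strongly monotone with constant $\eta_J$. They satisfy (A2) with the interval $[z_1-R,z_2+R]$, and (A3) with $\omega\equiv1$.

The *regularized algorithm* is the restarted algorithm from $h^\circ$ in which run $J$ uses these costs and parameters, with $c_F=\eta_J$.

**Proposition IV.6** *(Almost sure convergence to an exact solution):* Assume (A1) and (A2). For every $k$, the first $k$ iterations of the regularized algorithm use at most $8k+4m$ samples. With probability one, the entire sequence of points at which it samples converges to the solution of $\mathrm{VI}(F,\mathcal H)$ nearest to $h^\circ$.

*Proof.* If iteration $k$ belongs to run $J$, then $\sum_{j\le J}K_j=2\sum_{j<J}K_j+m\le2k+m$. This gives the sample count.

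Translate so that $h^\circ=0$. Let $x$ and $x'$ solve the VIs with maps $F(h)+\eta h$ and $F(h)+\eta'h$, where $\eta>\eta'\ge0$. Adding the two defining inequalities and using monotonicity gives $(x'-x)^\top(\eta x-\eta'x')\ge0$. Equivalently,
$$\|x-x'\|^2\le\frac{\eta-\eta'}{\eta+\eta'}\big(\|x'\|^2-\|x\|^2\big).\tag{18}$$
Let $x_J$ be the solution for $\eta_J$. By (18), the norms $\|x_J\|\le D$ are nondecreasing, the sequence $(x_J)$ is Cauchy, and $\sum_J\|x_{J+1}-x_J\|^2\le D^2$. Its limit solves $\mathrm{VI}(F,\mathcal H)$ by continuity. Taking $\eta'=0$ in (18) shows that the limit is the solution of least norm.

Put $\bar h_{-1}:=h^\circ$ and $\delta_J:=\mathbb E\|\bar h_{J-1}-x_J\|^2$. In run $J$ we have $\sigma_J=3(J+1)R\sqrt{n/\alpha}$, so
$$\varepsilon_J\le9nD^2(J+1)^22^{-J/2},$$
which is summable. By (16),
$$\delta_{J+1}\le\tfrac12\delta_J+2c_0\varepsilon_J+2\|x_{J+1}-x_J\|^2.$$
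Hence $\sum_J\delta_J<\infty$. By (17) and the Borel–Cantelli lemma, the largest distance from $x_J$ to the iterates $h^1,\dots,h^{K_J}$ of run $J$ tends to zero almost surely. The same then holds for their average $\bar h_J$, which is the starting point of the next run. ∎

### D. Multiplier-driven algorithm

As in [1], multipliers remove the need to project onto $\mathcal H$. Let $\mathcal H=\{h\mid q(h)\le0\}$ be contained in a box $\mathcal B$, where $q:\mathbb R^n\to\mathbb R^l$ has convex, continuously differentiable components. An affine equality counts as two inequalities. Let $\nabla q$ be the matrix whose columns are the gradients of these components. For $\bar\lambda>0$, define
$$\Phi(h,\lambda):=\big(F(h)+\nabla q(h)\lambda,\;-q(h)\big),\qquad\mathcal X:=\mathcal B\times[0,\bar\lambda]^l.$$
This is the CVaR map of the costs $(C(h,u)+\nabla q(h)\lambda,\,-q(h))$. Projection onto $\mathcal X$ is coordinatewise clipping.

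**Corollary IV.7** *(Exact convergence with multipliers):* Let (A1) and (A2) hold on $\mathcal B$. Suppose that some $h^*\in\mathcal H$ and $\lambda^*\in[0,\bar\lambda)^l$ satisfy
$$F(h^*)+\nabla q(h^*)\lambda^*=0,\qquad\lambda^{*\top}q(h^*)=0.$$
Apply the regularized algorithm to $\mathrm{VI}(\Phi,\mathcal X)$. Then the $h$-components of its iterates converge almost surely to a point of $\mathrm{SOL}(F,\mathcal H)$.

*Proof.* The map $\Phi$ is continuous. It is monotone because $F$ is monotone and $\lambda^\top q(h)$ is convex-concave on $\mathcal X$. The added costs are deterministic and bounded, so (A2) holds with a larger interval. By Proposition IV.6, the iterates converge to a solution $(\hat h,\hat\lambda)$ of $\mathrm{VI}(\Phi,\mathcal X)$.

Let $P:=\sum_j[q_j(\hat h)]_+$. The $\lambda$-part of this VI gives $\hat\lambda^\top q(\hat h)=\bar\lambda P$. The $h$-part and convexity of $q$ then give, for all $h\in\mathcal H$,
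$$(h-\hat h)^\top F(\hat h)\ge\hat\lambda^\top\big(q(\hat h)-q(h)\big)\ge\bar\lambda P.\tag{19}$$
On the other hand,
$$(h^*-\hat h)^\top F(\hat h)\le(h^*-\hat h)^\top F(h^*)\le\lambda^{*\top}q(\hat h)\le P\max_j\lambda_j^*.$$
Since $\max_j\lambda^*_j<\bar\lambda$, we get $P=0$. So $\hat h\in\mathcal H$, and (19) shows that $\hat h$ is a solution. ∎

### E. Sample sizes and accuracy

We now show that the two rates cannot be improved, even by a method that knows the function $C$ and observes $u$. The proof uses Assouad's method [21].

**Proposition IV.8** *(Lower bounds):* Let $n\ge1$, $R,D>0$, $T\ge1/\alpha$ and $0\le c_F\le R/(2D)$. For every method that uses at most $T$ samples and returns a point $\hat h\in\mathcal H$, there is an instance satisfying (A1)–(A3), with $\omega(r)=r$ and monotonicity constant $c_F$, such that
$$\mathbb E\,\mathrm{Gap}(\hat h)\ge\frac{RD}{192}\sqrt{\frac n{\alpha T}}\qquad\text{if }c_F=0,$$
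$$\mathbb E\|\hat h-h^*\|^2\ge\min\Big\{\frac{D^2}{16},\ \frac{nR^2}{2304\,\alpha c_F^2T}\Big\}\qquad\text{if }c_F>0.$$

*Proof.* Let $a=D/(2\sqrt n)$, $\mathcal H=[-a,a]^n$ and $\delta=1/(6\sqrt{\alpha T})\le1/6$. For $\chi\in\{-1,1\}^n$, let the $u_i$ be independent Bernoulli variables with means $\alpha(1+\chi_i\delta)/2$, and set
$$C_i(h,u)=c_Fh_i+\tfrac R2\big(u_i-\tfrac12\big).$$
These costs lie in $[-R/2,R/2]$ and are $(R/D)$-Lipschitz in $h$. Their CVaR is $F_i(h)=c_Fh_i+R\delta\chi_i/4$. So the assumptions hold.

The Kullback–Leibler divergence between Bernoulli laws with means $\beta$ and $\beta'$ is at most $(\beta-\beta')^2/(\beta'(1-\beta'))$. Thus, for two sign vectors that differ in one entry, the divergence between the laws of $T$ copies of $u$ is at most $6\alpha\delta^2T=1/6$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\chi$, it follows that
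$$\mathbb P(\chi_i\hat h_i\ge0)\ge1/4\quad\text{for each }i.$$

If $c_F=0$, then $\mathrm{Gap}(\hat h)=\frac{R\delta}4\sum_i(\chi_i\hat h_i+a)$. Every term is nonnegative, so the mean is at least $nR\delta a/16$.

If $c_F>0$, then $h_i^*=-\chi_i\min\{a,R\delta/(4c_F)\}$. So the mean squared error is at least $\frac n4\min\{a,R\delta/(4c_F)\}^2$.

In each case, some $\chi$ gives an error at least as large as the average. Substituting $a$ and $\delta$ completes the proof. ∎

Every modulus in (A3) satisfies $\omega(r)\ge r$, so these instances belong to every class we consider. Combining Propositions IV.1, IV.5 and IV.8 gives the following.

**Corollary IV.9** *(Optimal sample sizes):* Fix $\omega$ with $\Lambda_\infty:=\sup_T\Lambda(T)<\infty$. For all sufficiently small $\epsilon$, the least total number of samples that guarantees $\mathbb E\,\mathrm{Gap}(\hat h)\le\epsilon$ under (A1)–(A3) is
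$$\Theta\Big(\frac{nR^2D^2}{\alpha\epsilon^2}\Big).$$
Under strong monotonicity with $0<c_F\le R/(2D)$, the least number that guarantees $\mathbb E\|\hat h-h^*\|^2\le\epsilon^2$ is
$$\Theta\Big(\frac{nR^2}{\alpha c_F^2\epsilon^2}\Big).$$
The implied constants depend only on $\Lambda_\infty$.

**Remark IV.10** *(Uniformly bounded batches):* The batches in Proposition IV.6 are bounded on average, and rare iterations use large ones. The form of guarantee in [1], with uniformly bounded batches, also follows from our results. Choose $T$ in Proposition IV.5 so that the mean squared error is at most $\epsilon^2$. Repeat the procedure independently and average the outputs. By the strong law of large numbers, the averages converge almost surely to $\mathbb E\bar h_J$, which is within $\epsilon$ of $h^*$. No batch exceeds $T$. This is of order $\epsilon^{-2}$ for Hölder costs and $\epsilon^{-2}\log^2(1/\epsilon)$ in general, compared with $\epsilon^{-4}$ in [1]. •

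## V. Conclusions

For Lipschitz and Hölder costs, we have determined the sample complexity of monotone CVaR-based VIs up to a factor that depends only on the modulus of continuity. The bias of the empirical CVaR does not affect the order of this complexity. Exact almost sure convergence requires neither strict monotonicity nor a growing average batch size.

When the quantiles have no useful modulus of continuity, our upper and lower bounds on the gap differ by a factor $\log(\alpha T)$, and we do not know which is sharp. The algorithms use prior bounds on the costs, and adapting to these bounds is open. We have not optimized the universal constants or tested the schemes numerically.
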